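# What Agreement Can Guarantee in Zero-shot Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilingual translation models are often trained to agree on translations of parallel sentences into auxiliary languages. The original consistency statement for this method concerns vanishing supervised cross-entropy, which is unattainable when sentences have several translations. We determine what agreement guarantees away from that limit. Suppose that the supervised sub-models equal the true conditionals and have cross-entropy at most $h$. Suppose also that the symmetrized KL disagreement is at most $\varepsilon>0$ for every auxiliary language, including the two languages of each corpus, and that the graph of corpora is bipartite (e.g., English-centric). For languages at distance $d$, we (i) prove that the best possible bound on the zero-shot cross-entropy is exactly $h+(d-1)\min\{h,2\varepsilon\}$, (ii) attain it, when $2\varepsilon<h$, by relaying the translation through auxiliary languages, and (iii) construct languages on which the loss of pivoting approaches $dh$, however small $\varepsilon$ is. On English-centric graphs, the exact minimizer of the agreement objective fails in the same way.

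## 1 Introduction

A multilingual translation system covers many more directions than it has parallel corpora for (Johnson et al., 2017). A system trained on Spanish–English and English–French data is also asked to translate from Spanish to French. The usual baseline for such a *zero-shot* direction is to pivot through English.

Al-Shedivat and Parikh (2019) proposed to train these directions by *agreement*: the two sides of a parallel pair should induce the same distribution of translations into an auxiliary language. They call a model zero-shot consistent if its zero-shot loss tends to zero together with its supervised loss. They state that agreement gives consistency whenever the corpora connect all languages.

However, cross-entropy is at least the conditional entropy of the data, so it does not tend to zero. Moreover, if each supervised direction has loss at most $h$, pivoting along $d$ corpora already has loss at most $dh$, without any agreement. One would hope that agreement does more, and makes a zero-shot direction nearly *as good as a supervised one*.

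In this work, we find exactly how far the guarantee can be improved in this sense. We keep the supervised loss $h$ and the KL disagreement $\varepsilon$ as separate parameters. For exact supervised sub-models on any bipartite graph, the optimal guarantee is

$$\kappa(h,\varepsilon)=h+(d-1)\min\{h,2\varepsilon\}. \tag{1}$$

The two standard decoders do not achieve (1). Pivoting gains nothing from agreement in the worst case. Even the exact minimizer of the agreement objective can have loss close to $2h$ while its disagreement is close to zero. The optimal decoder takes a detour instead: with English-centric data, it translates from Spanish into, say, Russian and then into French, although neither step is supervised.

We also show that a small KL error in the supervised sub-models destroys the improvement, and that a cross-translation loss restores it. Table 1 summarizes the results. All of them concern population cross-entropy with unrestricted model capacity; we make no claims about BLEU or finite samples.

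| Supervised sub-models | Decoder | Worst-case zero-shot loss |
|---|---|---|
| Exact | Best possible | $\kappa(h,\varepsilon)$ |
| Exact | Pivoting | $dh$ |
| Exact, star graph | Minimizer of the agreement objective | At least $2h$ |
| KL error at most $\eta$ | Best possible | $dh$ |
| KL error at most $\eta$, cross-translation excess at most $\varepsilon$ | Best possible | Between $\kappa$ and $\kappa+(d-2)\eta$ |

*Table 1: Results for languages at distance $d\ge2$ in a bipartite graph, for all $h,\varepsilon,\eta>0$. The upper bounds hold on every graph.*

## 2 Related work

Agreement is closely related to distillation from a supervised teacher (Chen et al., 2017), and later systems regularize with KL divergences directly (Gu and Feng, 2022; Gao et al., 2023). Ren et al. (2018) use a third language as a latent variable in a variational bound. Garcia et al. (2020) introduce the cross-translation loss and relate it to agreement through Bayes' rule. Theorem 6 shows that the two losses give different guarantees once the teachers are inexact.

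Zhao et al. (2020) prove lower bounds for language-invariant representations, and path-dependent upper bounds under an encoder–decoder model of the data. Mehta and Harchaoui (2025) bound the squared error of two-stage prediction using the conditional dependence of source and target given the intermediate variable. Bilingual corpora do not determine that dependence. Each quantity in our upper bound is determined by the model and the distribution of one corpus.

Two of our tools come from additive combinatorics. Our upper bound adapts the idea of the entropic Ruzsa triangle inequality, which Green, Manners and Tao (2023, Lemma 1.1) proved for arbitrarily coupled endpoints. Their lemma is the entropy inequality that follows from our bound when $d=2$ and translation adds independent noise in an abelian group. Our example against pivoting uses the spheres of Behrend (1946), arranged as in the graphs of Ruzsa and Szemerédi (1978) and Alon (2002).

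## 3 Background

### 3.1 Notation

**Languages.** There are $k$ languages, and language $i$ has a finite set $\mathcal X_i$ of sentences. A tuple of equivalent sentences $X=(X_1,\dots,X_k)$ has distribution $P$. Every sentence has positive marginal probability. We write $K_{ij}(\cdot\mid x)$ for the law of $X_j$ given $X_i=x$. Logarithms are natural.

**Corpora.** The supervised pairs form a connected simple graph $G$, and $i\sim j$ denotes an edge. The *bilingual distributions* are the laws of $(X_i,X_j)$ for $i\sim j$. English-centric data correspond to a star. We fix a source $s$ and a target $t$ at distance $d\ge2$.

**Translation.** A translator from $i$ to $j$ is a stochastic matrix $R(x_j\mid x_i)$, with loss
$$\ell_{ij}(R)=\mathbb E[-\log R(X_j\mid X_i)]\ \ge\ H(X_j\mid X_i).$$
The product $RR'$ applies $R$ and then $R'$, summing over the intermediate sentence. A *model* $Q$ has a sub-model $Q_{ij}$ for every ordered pair, including $i=j$. For $i\sim j$, its *supervised error* is $\eta_{ij}=\ell_{ij}(Q_{ij})-H(X_j\mid X_i)$. The model is *exact* if $Q_{ij}=K_{ij}$ for all $i\sim j$.

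### 3.2 Agreement and pivoting

For a student language $i$, a teacher language $j\sim i$ and an auxiliary language $a$, put
$$A(i,j,a)=\mathbb E\,\mathrm{KL}\big(Q_{ja}(\cdot\mid X_j)\,\|\,Q_{ia}(\cdot\mid X_i)\big).$$
This is the cross-entropy agreement loss of Al-Shedivat and Parikh minus the entropy of the teacher. The *disagreement* of the model is
$$D(Q)=\max_{i\sim j,\ a}\ \big[A(i,j,a)+A(j,i,a)\big].$$
As in their Algorithm 1, $a$ ranges over all $k$ languages. Appendix A.5 discusses the restriction $a\notin\{i,j\}$.

For translators $T$ from $j$ to $a$ and $R$ from $i$ to $a$, expanding the logarithms gives
$$\mathbb E\,\mathrm{KL}\big(T(\cdot|X_j)\|R(\cdot|X_i)\big)=\mathbb E\,\mathrm{KL}\big(T(\cdot|X_j)\|K_{ij}T(\cdot|X_i)\big)+\mathbb E\,\mathrm{KL}\big(K_{ij}T(\cdot|X_i)\|R(\cdot|X_i)\big). \tag{2}$$
So if $i\sim j\sim a$ and the teacher is exact, the best student is $K_{ij}K_{ja}$. Its agreement term is
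$$\alpha(i,j,a)=H(X_a'\mid X_i)-H(X_a\mid X_j)=I(X_j;X_a'\mid X_i), \tag{3}$$
where $X'_a$ is a fresh sample from $K_{ja}(\cdot\mid X_j)$.

Consider a star with hub $v$, and hold the supervised sub-models fixed at the truth. Agreement training of a sub-model between distinct leaves $i,a$ minimizes
$$J(R)=-\mathbb E\sum_z K_{va}(z|X_v)\log R(z|X_i)-\mathbb E\sum_z R(z|X_i)\log K_{va}(z|X_v). \tag{4}$$
This is the symmetrized objective with exact expectations in place of greedy decoding. Its first term alone is distillation, and by (2) that term is minimized by $K_{iv}K_{va}$.

*Pivoting* along a shortest path $s=v_0,\dots,v_d=t$ uses $\Pi=Q_{v_0v_1}\cdots Q_{v_{d-1}v_d}$. The sum defining $\Pi(X_t\mid X_s)$ contains the term for the true intermediate sentences. Hence
$$\ell_{st}(\Pi)\le\sum_{j=1}^d\ell_{v_{j-1}v_j}(Q_{v_{j-1}v_j}). \tag{5}$$

## 4 Zero-shot consistency & ambiguity

**Definition 1 (Optimal guarantee).** A pair $(P,Q)$ is *$(h,\varepsilon)$-admissible* if $Q$ is exact, every supervised loss is at most $h$, and $D(Q)\le\varepsilon$. A *decoder* is any rule that maps $Q$ and the bilingual distributions to a translator $R$ from $s$ to $t$. Its *worst-case loss* is the supremum of $\ell_{st}(R)$ over admissible pairs on all finite sentence sets. The *optimal guarantee* is the infimum of the worst-case loss over decoders.

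A decoder may retrain the model and use unlimited computation. It lacks only data for the zero-shot pairs. By (5), the optimal guarantee is at most $dh$.

## 5 Approach

### 5.1 Relay decoding

The zero-shot loss depends on the joint law of $(X_s,X_t)$, which no corpus reveals. Suppose that $d=2$ with pivot $v$, and let $Z$ be a *machine* translation of the unobserved sentence $X_v$. The law of $(X_s,Z)$ is then determined by the first corpus, and that of $(Z,X_t)$ by the second. We can therefore control a decoder that passes through $Z$.

In general, fix a shortest path $v_0,\dots,v_d$ and an auxiliary language $a_j$ for each pivot $v_j$.

> **Algorithm 1: Relay decoding**
> 1. Given the source sentence $x_s$, sample $z_1\sim Q_{sa_1}(\cdot\mid x_s)$.
> 2. For $j=2,\dots,d-1$, sample $y\sim Q_{a_{j-1}v_j}(\cdot\mid z_{j-1})$ and then $z_j\sim Q_{v_ja_j}(\cdot\mid y)$.
> 3. Output a sample from $Q_{a_{d-1}t}(\cdot\mid z_{d-1})$.

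Let $R^{\rm relay}$ be the law of the output given the input.

### 5.2 Consistency by relaying

To cover inexact models as well, we use the cross-translation loss of Garcia et al. (2020). For $i\sim j$, sample $Z\sim Q_{ja}(\cdot\mid X_j)$ and define the *cross-translation excess*
$$B(a,j,i)=\mathbb E[-\log Q_{ai}(X_i\mid Z)]-\ell_{ji}(Q_{ji}).$$
If $Q$ is exact and $a\sim j$, then $(Z,X_j)$ has the law of $(X_a,X_j)$. Given this pair, $X_i$ has law $K_{ji}(\cdot\mid X_j)$. Thus
$$B(a,j,i)=A(a,j,i)\qquad\text{for exact }Q\text{ and }a\sim j\sim i. \tag{6}$$

**Theorem 2 (Relay bound).** *For every graph, distribution, model with finite supervised losses, and choice of auxiliary languages,*
$$\ell_{st}(R^{\rm relay})\le \ell_{v_{d-1}t}(Q_{v_{d-1}t})+\sum_{j=1}^{d-1}\big[A(v_{j-1},v_j,a_j)+B(a_j,v_j,v_{j+1})\big]+\sum_{j=1}^{d-2}\eta_{v_jv_{j+1}}.$$

The proof is in Appendix A.1. In contrast to (5), only the last supervised loss is paid in full. Choosing each $a_j$ adjacent to $v_j$ and using (6) gives the following.

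**Corollary 3.** *On every graph, relay decoding with $a_j\sim v_j$ has loss at most $h+2(d-1)\varepsilon$ on all $(h,\varepsilon)$-admissible pairs. Together with (5), this bounds the optimal guarantee by $\kappa(h,\varepsilon)$.*

## 6 Lower bounds

### 6.1 The optimal guarantee

Corollary 3 cannot be improved, even if the zero-shot direction is promised to be no more ambiguous than the supervised bound allows.

**Theorem 4 (Optimality).** *Let $G$ be bipartite and $h,\varepsilon,\delta>0$. There are a model $Q$ and finitely many distributions $P_\phi$, all with the same bilingual distributions, such that:*

*(a) each $(P_\phi,Q)$ is $(h,\varepsilon)$-admissible and has $H(X_t\mid X_s)\le h$;*

*(b) every translator from $s$ to $t$ has loss at least $\kappa(h,\varepsilon)-\delta$ under some $P_\phi$.*

*Consequently, the optimal guarantee equals $\kappa(h,\varepsilon)$.*

Informally, each pivot sentence lists two synonyms, and each neighboring language keeps one of them. An independent translation picks the source's synonym half of the time, so the agreement loss registers half of the cost of guessing the other one. The reference translation always picks the other one. The proof is in Appendix A.3.

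### 6.2 Pivoting and direct decoding

**Theorem 5 (Failure of the standard decoders).** *Let $G$ be bipartite and $h,\varepsilon,\delta>0$. There is an $(h,\varepsilon)$-admissible pair $(P,Q)$, with $H(X_j\mid X_i)\le h$ for all $i,j$, such that:*

*(a) pivoting along any shortest path from $s$ to $t$ has loss at least $dh-\delta$;*

*(b) if $G$ is a star, every sub-model of $Q$ between distinct leaves minimizes (4), and $\ell_{st}(Q_{st})\ge2h-\delta$.*

On the same pair, relay decoding has loss at most $h+2(d-1)\varepsilon$. A detour can thus beat the shortest path by a factor arbitrarily close to $d$.

In the example, each translation step adds a random lattice point of a high-dimensional sphere. A sum of such points has hardly more entropy than one point, so the sub-models nearly agree. But the reference translations add the *same* point at every step. By strict convexity, pivoting can reach the reference only by guessing that point $d$ times. The proof is in Appendix A.4.

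### 6.3 Inexact supervised models

**Theorem 6 (Agreement versus cross-translation).** *Let $G$ be bipartite and $h,\varepsilon,\eta>0$. In Definition 1, replace exactness by $\eta_{ij}\le\eta$ for all $i\sim j$.*

*(a) The optimal guarantee becomes $dh$.*

*(b) If we also require $B(a,j,i)\le\varepsilon$ for all $a\sim j\sim i$, it lies between $\kappa(h,\varepsilon)$ and $\kappa(h,\varepsilon)+(d-2)\eta$.*

An inexact teacher can hide disagreement by often emitting the empty sentence, at little cost in likelihood. Cross-translation detects this, because the teacher's output must then predict a real sentence. The proof is in Appendix A.3.

### 6.4 Individual English-centric datasets

Finally, agreement determines the best guarantee within a factor of two for each individual dataset. Fix the bilingual distributions on a star with hub $v$, and put
$$\varepsilon^*=\max_{i\ne j}\alpha(i,v,j),\qquad g^*=\inf_{(R_{ij})}\ \sup_P\ \max_{i\ne j}\ \big[\ell_{ij}(R_{ij})-H(X_j\mid X_v)\big].$$
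Here $i,j$ range over leaves, and $P$ over joint laws with the given bilingual distributions.

**Corollary 7.** *If the star has at least three leaves, then $\varepsilon^*\le g^*\le2\varepsilon^*$. The upper bound holds for $R_{ij}=K_{iv}K_{va}K_{av}K_{vj}$, with $a$ any third leaf. The constant 2 is optimal, and pivoting satisfies no such bound with any constant.*

This decoder paraphrases the English pivot by a round trip before translating it. The proof is in Appendix A.5.

## 7 Conclusion

With exact supervised sub-models on a bipartite graph, agreement reduces the worst-case price of each pivot from $h$ to exactly $\min\{h,2\varepsilon\}$. Relay decoding realizes this reduction, while pivoting and direct decoding do not.

We have not determined the optimal guarantee on individual non-bipartite graphs. We also leave open the exact constant when a pivot has only two neighbors and agreement is imposed only on third languages; it lies between 2 and 3. Whether relaying helps on natural language is an empirical question.

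## A Appendices

### A.1 Proof of the relay bound

Assume that the right-hand side of Theorem 2 is finite. Write $Y_j=X_{v_j}$ and $T_j=Q_{v_ja_j}$. Then $R^{\rm relay}=C_1\cdots C_d$, where
$$C_1=Q_{sa_1},\qquad C_j=Q_{a_{j-1}v_j}T_j\quad(2\le j\le d-1),\qquad C_d=Q_{a_{d-1}t}.$$
Given $X$, draw $Z_j\sim T_j(\cdot\mid Y_j)$ independently for $1\le j\le d-1$, and put $Z_0=Y_0$. Restricting the sum over intermediate sentences to the support of these samples gives
$$R^{\rm relay}(Y_d\mid Y_0)\ge\mathbb E\Big[C_d(Y_d\mid Z_{d-1})\prod_{j=1}^{d-1}\frac{C_j(Z_j\mid Z_{j-1})}{T_j(Z_j\mid Y_j)}\ \Big|\ X\Big].$$
By Jensen's inequality,
$$\ell_{st}(R^{\rm relay})\le\mathbb E[-\log C_d(Y_d\mid Z_{d-1})]+\sum_{j=1}^{d-1}\gamma_j,\qquad \gamma_j=\mathbb E\log\frac{T_j(Z_j\mid Y_j)}{C_j(Z_j\mid Z_{j-1})}.$$
By definition, the first term equals $\ell_{v_{d-1}t}(Q_{v_{d-1}t})+B(a_{d-1},v_{d-1},t)$, and $\gamma_1=A(v_0,v_1,a_1)$.

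Let $j\ge2$ and $K=K_{v_{j-1}v_j}$. Given $(Y_{j-1},Z_{j-1})$, the law of $Y_j$ is $K(\cdot\mid Y_{j-1})$ and that of $Z_j$ is $KT_j(\cdot\mid Y_{j-1})$. Therefore
$$\gamma_j=\mathbb E\,\mathrm{KL}\big(T_j(\cdot|Y_j)\|KT_j(\cdot|Y_{j-1})\big)+\mathbb E\,\mathrm{KL}\big(KT_j(\cdot|Y_{j-1})\|Q_{a_{j-1}v_j}T_j(\cdot|Z_{j-1})\big).$$
By (2), the first summand is at most $A(v_{j-1},v_j,a_j)$. By data processing through $T_j$, the second is at most
$$\mathbb E\,\mathrm{KL}\big(K(\cdot|Y_{j-1})\|Q_{a_{j-1}v_j}(\cdot|Z_{j-1})\big)=B(a_{j-1},v_{j-1},v_j)+\eta_{v_{j-1}v_j}.$$
Summing over $j$ proves the theorem. ∎

### A.2 Two reductions

Our examples have a scale parameter $L\to\infty$. Implied constants may depend on $G$, $h$ and $\varepsilon$, but not on $L$. The first lemma turns a bound on the local quantities (3) into a bound on all agreement terms, in both directions.

**Lemma 8 (Smoothing).** *Let $G$ be bipartite. Suppose that under $P$ each $X_i$ is uniform on $\mathcal X_i$, with $\log|\mathcal X_i|=O(L)$. Add an empty sentence $\bot$ to each language, and put*
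$$\tau=1/L,\qquad\nu_i=\tfrac12\delta_\bot+\tfrac12\mathrm{Unif}(\mathcal X_i),\qquad\tilde P=(1-\tau)P+\tau\,\nu_1\otimes\dots\otimes\nu_k.$$

*(a) Passing from $P$ to $\tilde P$ changes each $H(X_j\mid X_i)$ and each $\alpha(i,j,a)$ by $O(1)$.*

*(b) $\tilde P$ has an exact model with $D(Q)\le\max_{i\sim j\sim a}\alpha(i,j,a)+O(\log L)$.*

*(c) $\tilde P$ has a model whose disagreement and supervised errors are all $O(\log L)$.*

*Both models depend only on the bilingual distributions.*

*Proof.* Put $\tau'=\tau/(2-\tau)\in[\tau/2,\tau]$. For $i\ne j$, the conditionals of $\tilde P$ are
$$\tilde K_{ij}(\cdot\mid x)=(1-\tau')K_{ij}(\cdot\mid x)+\tau'\nu_j\quad(x\ne\bot),\qquad\tilde K_{ij}(\cdot\mid\bot)=\nu_j. \tag{7}$$

(a) The laws of $(X_i,X_j)$ and of $(X_i,X_j,X_a')$ change by at most $2\tau$ in total variation. Two laws on a set $\Omega$ at distance $\beta$ have entropies within $\beta\log|\Omega|+\log2$, by Fano's inequality applied to an optimal coupling. Here this is $O(1)$.

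(b) For $i\sim a$, let $Q_{ia}=\tilde K_{ia}$. For all other pairs, including $i=a$, let
$$Q_{ia}=(1-\tau)\delta_\bot+\tau N_{ia}.$$
Here $N_{ia}$ is the average of $\tilde K_{ij}\tilde K_{ja}$ over the common neighbors $j$ of $i$ and $a$, or $\nu_a$ if there are none.

By (7), every row $\mu'$ of every sub-model into $a$ satisfies $\mu'\ge(\tau^2/2)\nu_a$. So for any distribution $\mu$ with $\mu(\bot)\ge1-\tau$,
$$\mathrm{KL}(\mu\|\mu')\le-\sum_z\mu(z)\log\mu'(z)\le\log(4/\tau^2)+\tau\log|\mathcal X_a|=O(\log L). \tag{8}$$
Thus $A(i,j,a)=O(\log L)$ unless $j\sim a$.

Suppose that $j\sim a$. Since $G$ has no triangles, $i\not\sim a$, and so $A(j,i,a)=O(\log L)$. Moreover, $Q_{ia}\ge(\tau/k)\tilde K_{ij}\tilde K_{ja}$. By (a), it follows that $A(i,j,a)\le\alpha(i,j,a)+O(1)+\log(k/\tau)$.

(c) In the model just constructed, replace each supervised sub-model by $(1-\tau)\delta_\bot+\tau\tilde K_{ia}$. Its error is at most $\log(1/\tau)$. Every row still dominates $(\tau^2/2)\nu_a$, so (8) now bounds every agreement term. ∎

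**Lemma 9 (Rescaling).** *Let $0<p<1$. With probability $p$ draw $X$ from $P$, and otherwise let every language produce a new sentence $\#$. Extend each translator by $\#\mapsto\#$. This preserves exactness and products of translators. It multiplies all losses, conditional entropies and agreement terms by $p$.*

*Proof.* Any one sentence reveals which case occurred, and the second case contributes zero to each quantity. ∎

Rescaling serves only to meet prescribed values of $h$ and $\varepsilon$. The ratios in our lower bounds already occur without it.

Below, $\lambda(v)$ is the distance from $s$ to $v$. Since $G$ is bipartite, $|\lambda(i)-\lambda(j)|=1$ on every edge.

### A.3 Proof of optimality

**Construction.** Fix $\rho\ge1$, take a large integer $n$, and put $L=\log n$. Under $P$, the following variables are independent and uniform:

- $U_1,\dots,U_{d-1}\in\mathbb Z_{n+1}$;
- $\Delta_0,\dots,\Delta_d\in\{1,\dots,n\}$;
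- $F$, on a set of size $\lceil n^{\rho-1}\rceil$.

For $1\le r\le d-1$, put $W_r=U_r+\Delta_r\in\mathbb Z_{n+1}$. Then $(U_r,W_r)$ is a uniform ordered pair of distinct elements. The $r$-th component of the sentence $X_v$ is
$$X_v^r=\begin{cases}U_r&\text{if }\lambda(v)<r,\\ \text{the unordered pair }\{U_r,W_r\}&\text{if }\lambda(v)=r,\\ W_r&\text{if }\lambda(v)>r.\end{cases}$$
In addition, $X_s$ has the private component $\Delta_0$, and $X_t$ has the private component $(\Delta_d,F)$. Each sentence is uniform on a set of size $e^{O(L)}$. The components are independent, so conditional entropies and the quantities $\alpha$ add over them.

**Entropies.** Let $i\sim j$. In $H(X_j\mid X_i)$, component $\lambda(j)$ contributes $L$ and component $\lambda(i)$ contributes $\log2$, when these components exist. The other numbered components coincide in $X_i$ and $X_j$. If $j\in\{s,t\}$, there is no component $\lambda(j)$, and the private component contributes at most $\rho L+\log 2$. Hence
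$$H(X_j\mid X_i)\le\rho L+O(1). \tag{9}$$
Given $X_s$, the sentence $X_t$ determines $\Delta_1,\dots,\Delta_d$ and $F$, which are independent of $X_s$. So
$$H(X_t\mid X_s)\ge(\rho+d-1)L. \tag{10}$$

**Agreement.** Let $i\sim j\sim a$. In component $\lambda(j)$, the sentences $X_i$ and $X'_a$ hold independent uniform members of the pair held by $X_j$. Given the first member, the second equals it with probability $1/2$ and is otherwise uniform on $n$ values. By (3), this component contributes $(\log2+L/2)-\log2=L/2$.

Any other numbered component $r$ contributes at most $H(X^r_j\mid X^r_i)$. This is $\log2$ for $r=\lambda(i)$ and zero otherwise. A private component contributes zero, since it is absent from $X_j$ or from $X'_a$. Thus
$$\alpha(i,j,a)\le L/2+\log2. \tag{11}$$

**Indistinguishable distributions.** Let
$$\Phi=(\Delta_{r+1}-2\Delta_r+\Delta_{r-1}\bmod n)_{r=1}^{d-1},$$
and let $P_\phi$ be $P$ conditioned on $\Phi=\phi$. For each $0\le r\le d-1$, the map $\Delta\mapsto(\Delta_r,\Delta_{r+1},\Phi)$ is a bijection of $\mathbb Z_n^{d+1}$. So $\Phi$ is uniform and independent of any two consecutive $\Delta$'s.

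Consider an edge between levels $r$ and $r+1$, and put $r'=\min\{r,d-1\}$. Define a vector $V$ by $V_u=W_u$ for $u\le r$ and $V_u=U_u$ for $u>r$, where $1\le u\le d-1$. The two sentences on the edge are functions of $(V,\Delta_{r'},\Delta_{r'+1},F)$. Since $V$ is uniform given $(\Delta,F)$, this tuple is independent of $\Phi$. Hence every $P_\phi$ has the bilingual distributions of $P$.

Under $P_\phi$, the sentence $X_t$ is a function of $(X_s,\Delta_1,F)$. Therefore
$$H_{P_\phi}(X_t\mid X_s)\le\rho L+O(1). \tag{12}$$

*Proof of Theorem 4.* Put $\varepsilon'=\min\{\varepsilon,h/2\}$ and $\rho=h/(2\varepsilon')$. Smooth $P$ and all the $P_\phi$, and take their common model from Lemma 8(b).

Let $L'=L+c\log L$ for a sufficiently large constant $c$. By (9), (11) and (12), the disagreement is at most $L'/2$. The supervised losses, and $H(X_t\mid X_s)$ under each $\tilde P_\phi$, are at most $\rho L'$. Rescaling by $p=2\varepsilon'/L'$ gives (a).

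Smoothing and rescaling are affine in the distribution, so the transformed $P$ is the average of the transformed $P_\phi$. The average loss of a fixed translator is therefore at least the conditional entropy under the transformed $P$. By (10), this is at least
$$p\big[(\rho+d-1)L-O(1)\big]\ \longrightarrow\ h+2(d-1)\varepsilon'=\kappa(h,\varepsilon).$$
This gives (b) for large $n$. A decoder returns the same translator for every $\phi$, so the last assertion follows from (b) and Corollary 3. ∎

*Proof of Theorem 6.* For (a), repeat the proof above with $\rho=1$, the model of Lemma 8(c), and $p=h/L'$. The supervised losses are at most $h$. The supervised errors and the disagreement are $O(\log L/L)$, and the lower bound tends to $dh$. The matching upper bound is (5).

For (b), identity (6) shows that every admissible pair with an exact model meets the new requirements, so Theorem 4 gives the lower bound. Theorem 2, with $a_j\sim v_j$, and (5) give the upper bound
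$$\min\{dh,\ h+2(d-1)\varepsilon+(d-2)\eta\}\le\kappa(h,\varepsilon)+(d-2)\eta.\qquad∎$$

### A.4 Proof that the standard decoders fail

**The sphere.** Take a large integer $m$ and put $q=2^m$. The squared norm takes at most $mq^2$ values on $\{0,\dots,q-1\}^m$. So one of its level sets $S$ has $|S|\ge q^{m-2}/m$. Regard $S$ as a subset of $\Gamma=\mathbb Z_{dq}^m$, and put $L=\log|S|=\Theta(m^2)$. Then
$$\log|\Gamma|-L\le m\log d+2\log q+\log m=O(\sqrt L). \tag{13}$$

Suppose that $b_1+\dots+b_d=db$ in $\Gamma$, with $b,b_1,\dots,b_d\in S$. As integer vectors, both sides have coordinates in $[0,dq)$, so the equality also holds in $\mathbb Z^m$. Hence
$$\sum_{r=1}^d\|b_r-b\|^2=2d\|b\|^2-2\langle db,b\rangle=0, \tag{14}$$
and all the $b_r$ equal $b$.

**The languages.** Independently and uniformly, choose $U\in\Gamma$, $b\in S$, and a message $M$ from a set of size $|S|^d$. Put
$$X_v=(M,\ U+\lambda(v)b).$$
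Each sentence is uniform on a set of size $e^{O(L)}$ and is independent of $b$. One sentence together with $b$ determines all the others, so $H(X_j\mid X_i)\le L$ for all $i,j$.

On an edge, $K_{ij}$ keeps $M$ and adds a uniform element of $S$, multiplied by $\lambda(j)-\lambda(i)=\pm1$. So the supervised entropies equal $L$. By (3) and (13),
$$\alpha(i,j,a)\le\log|\Gamma|-L=O(\sqrt L).$$
Pivoting along a shortest path adds $d$ independent elements of $S$. By (14), it gives the reference translation probability exactly $e^{-dL}$.

*Proof of Theorem 5(a).* Apply Lemma 8(b). All conditional entropies are now at most $L+O(1)$, and $D(Q)=O(\sqrt L)$.

The original conditionals map uniform distributions to uniform distributions. By (7) and induction along the path, the new pivot distribution from a nonempty source is a mixture of the old one, $\mathrm{Unif}(\mathcal X_t)$ and $\delta_\bot$. Since $|\mathcal X_t|\ge e^{dL}$,
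$$\Pi(x_t\mid x_s)\le2e^{-dL}\quad\text{for every }x\text{ in the support of }P. \tag{15}$$
These tuples have $\tilde P$-probability at least $1-\tau$, and log loss is nonnegative. So the loss of pivoting is at least $(1-\tau)(dL-\log2)=dL-O(1)$.

Rescale by $p=h/(L+c)$ for a large constant $c$. Then all conditional entropies are at most $h$. As $m\to\infty$, the disagreement tends to zero and the loss of pivoting tends to $dh$. ∎

*Proof of Theorem 5(b).* Let $G$ be a star with hub $v$, so that $d=2$. Work with $\tilde P$ before rescaling. For distinct leaves $i,a$, replace $Q_{ia}$ by the minimizer of (4). This affects only the agreement terms $A(i,v,a)$ and $A(v,i,a)$.

The objective separates over source sentences $x$. Fix $x$, and put
$$\pi(z)=\tilde K_{iv}\tilde K_{va}(z\mid x),\qquad f(z)=\mathbb E\big[-\log\tilde K_{va}(z\mid X_v)\ \big|\ X_i=x\big].$$
By (7), $\pi$ is positive, $0\le f(\bot)\le\log(4L)$, and $L\le f(z)\le O(L)$ for $z\ne\bot$.

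The row $r=Q_{ia}(\cdot\mid x)$ minimizes $\sum_z[-\pi(z)\log r(z)+r(z)f(z)]$ over the simplex. This function is strictly convex and infinite on the boundary. Its unique minimizer therefore has the form
$$r(z)=\frac{\pi(z)}{f(z)+\beta},\qquad\text{with } f(z)+\beta>0\text{ for all }z.$$
Multiplying by the denominator and summing gives $\sum_zr(z)f(z)=1-\beta$. Thus $-\log(4L)<\beta\le1$. This has three consequences.

1. We have $r\ge\pi/O(L)$, so $A(i,v,a)\le\alpha(i,v,a)+O(\log L)=O(\sqrt L)$.
2. KL divergence is at most cross-entropy, so $A(v,i,a)\le\mathbb E\sum_zr(z)f(z)\le1+\log(4L)$.
3. For large $L$ and $z\ne\bot$, we have $f(z)+\beta\ge1$, so $r(z)\le\pi(z)$.

By the first two, the disagreement remains $O(\sqrt L)$. By the third, (15) also holds for $Q_{st}$, whose loss is therefore at least $2L-O(1)$.

Now rescale as in (a). The extended sub-models still minimize (4), because its second term is infinite for any translator that moves mass between $\#$ and the other sentences. ∎

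### A.5 English-centric data and further remarks

*Proof of Corollary 7.* For the lower bound, let the leaves be conditionally independent given the hub. Then $H(X_j\mid X_i)=H(X_j\mid X_v)+\alpha(i,v,j)$, and no translator has a smaller loss.

For the upper bound, apply Theorem 2 and (6) to the exact model with $Q_{ia}=K_{iv}K_{va}$ between leaves. The loss of $R_{ij}$ is at most $H(X_j\mid X_v)+\alpha(i,v,a)+\alpha(a,v,j)$.

In the unsmoothed example of Appendix A.3, with $d=2$, we have $\varepsilon^*\le L/2+\log2$ and
$$g^*\ge H(X_t\mid X_s)-H(X_t\mid X_v)=L-\log2.$$
So the constant 2 is optimal. In the unsmoothed example of Appendix A.4, we have $\varepsilon^*=O(\sqrt L)$, while the loss of pivoting exceeds $H(X_t\mid X_v)$ by $L$. ∎

**Remark (Third languages only).** Suppose that $D(Q)$ includes only auxiliary languages $a\notin\{i,j\}$. The lower bounds remain valid, since more models become admissible. If every pivot has a neighbor off the path, choose that neighbor as $a_j$. Corollary 3 then uses only triples of distinct languages, so (1) remains optimal on bipartite graphs. This covers all stars with at least four languages.

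Otherwise, we obtain the constant 3. For distinct neighbors $i,a$ of $v$, let $X'_a,X''_a,X'_i$ be conditionally independent translations of $X_v$. Then
$$\alpha(a,v,a)=I(X_v;X_a''\mid X_a')\le I(X_v;X'_i\mid X'_a)+I(X_v;X''_a\mid X'_a,X'_i)\le\alpha(a,v,i)+\alpha(i,v,a).$$
The last step uses $H(X''_a\mid X'_a,X'_i)\le H(X''_a\mid X'_i)$. By (2), the right-hand side is at most $2\varepsilon$. Now take $a_j=v_{j+1}$ and replace $Q_{a_ja_j}$ by $K_{a_jv_j}K_{v_ja_j}$. Theorem 2 and (6) give loss at most $h+3(d-1)\varepsilon$.

**Remark (The earlier explicit bound).** The appendix of Al-Shedivat and Parikh (2019) gives the bound $\epsilon/(\log(1/\xi)-\delta\epsilon)$. In their notation, $\epsilon$ bounds the full agreement-based loss, and $\delta,\xi$ bound averaged true conditional probabilities. We do not compare (1) with this formula, because it does not hold as written. For three independent sentences, each uniform on $N$ values, one can take $\delta=\xi=1/N$. The uniform model has $\epsilon=O(\log N)$, so the formula stays bounded as $N\to\infty$, whereas the zero-shot loss is $\log N$.
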